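# Generalized Normal Tails in the Local Limit Law of Matérn Prediction Errors for Smooth Functions on Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent calibration methods for Gaussian process (GP) interpolation describe the standardized prediction error at a random input by a generalized normal distribution. This article derives the limit distribution of that error. We consider a Matérn model of any smoothness $\nu>0$ on a box of $\mathbb R^d$, and exact evaluations of a deterministic function with Hölder smoothness greater than $2\nu+d$. On i.i.d. designs with a continuous positive density, the standardized error multiplied by $n^{1+\nu/d}$ converges in distribution, conditionally on the data. The limit is a deterministic function of the input times a variable $W$ whose law depends only on $\nu$ and $d$. We prove that $\log\mathsf P(|W|>z)\sim-(z/\lambda)^{\beta}$, where $\beta=d/(\nu+d)$ and $\lambda$ is the value of a shape optimization problem. On a sublevel set where the deterministic factor is bounded and not null, no other generalized normal shape can be asymptotically calibrated. In particular, no choice of variance calibrates the Gaussian predictive distribution there. For Matérn sample paths of smoothness $\nu_0\in(\nu,2\nu+d)$ and fixed hyperparameters, the exponent is given by $1/\beta=1/2+(\nu_0-\nu)/d$. For the smooth functions above, we also obtain an interior error expansion of order $2\nu+d$ on every design with vanishing fill distance.

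## 1 Introduction

This article studies the prediction of a deterministic function $f$ on $\mathbb X\subset\mathbb R^d$ from $n$ exact evaluations. A GP model supplies an interpolant $f_n$ and a standard deviation $\sigma_n$. Bayesian optimization (BO) then treats the standardized error
$$
R_n(x)=\frac{f(x)-f_n(x)}{\sigma_n(x)}
$$
as a Gaussian variable. For a fixed $f$, one can test this assumption by drawing $X$ from a reference measure $\mu$ and examining the law of $R_n(X)$ given the data.

Pion and Vazquez (2025, 2026) observe that Gaussian predictions often fail this test. They model $R_n(X)$ by a generalized normal density, proportional to $\exp(-|z/\lambda|^\beta)$. Their method tcGP fits $(\beta,\lambda)$ below a low threshold and improves BO on several benchmarks. The choice of this family is empirical. It leaves open whether $R_n(X)$ has a limit law, why that law should be non-Gaussian, and what determines $\beta$.

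We answer these questions for Matérn models on random designs, when the function is smoother than the model. The mechanism is geometric. Measure lengths in units of the typical spacing $n^{-1/d}$. A hole of radius $r$ in the design has probability $\exp(-cr^d)$. Inside it, the error for a smooth function has order $r^{2\nu+d}$, whereas the standard deviation has order $r^\nu$. A standardized error $z=r^{\nu+d}$ should therefore have probability $\exp(-cz^{d/(\nu+d)})$.

This work makes three contributions.

1. For a function of Hölder smoothness greater than $2\nu+d$, we identify the leading term of the interpolation error in the interior of $\mathbb X$ (Theorem 4.1). The design is arbitrary, provided that its fill distance tends to zero.
2. On i.i.d. designs, we obtain the limit law of the standardized error and the logarithmic asymptotics of the tails of its universal factor (Theorems 5.1 and 5.2). Theorem 5.3 treats Gaussian sample paths of intermediate smoothness.
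3. Under a boundedness and nondegeneracy condition, we show that $d/(\nu+d)$ is the only generalized normal shape that can be compatible with asymptotic calibration below a threshold, for such smooth functions on i.i.d. designs (Corollary 6.1).

The table summarizes the limit at an interior point of an i.i.d. design. The first row is classical.

| Function $f$ | Scale of $R_n$ | $1/\beta$ |
|---|---|---|
| Sample path of the model | $1$ | $1/2$ |
| Matérn sample path, $\nu<\nu_0<2\nu+d$ | $n^{-(\nu_0-\nu)/d}$ | $1/2+(\nu_0-\nu)/d$ |
| Deterministic, smoothness above $2\nu+d$ | $n^{-1-\nu/d}$ | $1+\nu/d$ |

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4–6 state the results. The proofs are in the appendices.

## 2 Related Work

**Calibration for deterministic functions.** The spatial notions of calibration used here, and the generalized normal error model, are due to Pion and Vazquez (2025, 2026). Karvonen et al. (2020) bound the over- and underconfidence caused by maximum likelihood estimation of the variance. Naslidnyk et al. (2025) compare variance estimators for the Brownian kernel. These last two works concern the order of magnitude of the standardized error. Bevilacqua and Araya (2026) obtain Gaussian scale mixtures as limits of kriging errors for transformed Gaussian fields. Their mixing variable comes from the transformation, whereas ours comes from the design.

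**Superconvergence and localization.** Schaback (1999) showed that kernel interpolation converges at a doubled rate for smoother functions satisfying implicit boundary conditions; see Karvonen et al. (2025) for a general theory. On grids, sharp local rates and exact misspecified variances follow from Fourier analysis (Bejancu, 1999; M. L. Stein, 1999). Krieg and Sonnleitner (2024) relate optimal approximation rates on random designs to the sizes of their holes.

For integer Sobolev orders, iterated energy inequalities give exponential decay of Lagrange functions and conditional covariances (Hangelbroek et al., 2010; Schäfer et al., 2021). We adapt this idea to all real orders, without a separation condition, using an energy inequality with a tail term in the spirit of Di Castro et al. (2016). We know of no earlier limit law for these errors on random designs with general $\nu$ and $d$.

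**Poissonian obstacles.** The principle that a large hole, selected by a shape optimization problem, governs rare events is classical in the theory of Lifshitz tails (Donsker and Varadhan, 1975; Sznitman, 1998). The functional studied here is signed and is not monotone in the obstacles, so the usual comparison arguments are unavailable. The use of a random radius beyond which deterministic estimates hold comes from stochastic homogenization (see, e.g., Gloria et al., 2020).

## 3 Background and Problem Setup

### 3.1 Problem Setting and Notation

Let $\mathbb X$ be a compact box with nonempty interior $\Omega$. Fix $\nu>0$ and set
$$
s=\nu+d/2,\qquad \alpha=\nu+d,\qquad \beta_*=d/\alpha .
$$
The model has constant mean $m_0$ and Matérn kernel
$$
k(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}(1+|A\xi|^2)^{-s}\,d\xi ,
$$
where $A$ is a positive diagonal matrix of lengthscales. A variance parameter would only multiply $R_n$ by a constant. The hyperparameters $\vartheta=(m_0,A)$ belong to a fixed compact set $\mathcal P$.

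For a design $\mathcal X_n=\{X_1,\dots,X_n\}\subset\mathbb X$, let $f_n$ and $k_n$ be the posterior mean and covariance, and let $\sigma_n^2(x)=k_n(x,x)$. We set $R_n=0$ on $\mathcal X_n$. The fill distance is $h_n=\max_{x\in\mathbb X}\operatorname{dist}(x,\mathcal X_n)$.

The reference measure $\mu$ is any absolutely continuous probability on $\mathbb X$. The symbols $\mathsf P_n$ and $\mathsf E_n$ refer to $X\sim\mu$, with $f$ and the design held fixed. We use two assumptions.

- **(S)** $f$ is the restriction to $\mathbb X$ of a function of Hölder class $C^p(\mathbb R^d)$, for some $p>2\nu+d$.
- **(D)** The design points are i.i.d., with a continuous positive density $q$ on $\mathbb X$.

The reproducing kernel Hilbert space (RKHS) of $k$ is $H^s(\mathbb R^d)$. Under (S), let $f^*$ be the extension of $f-m_0$ with the smallest RKHS norm, and define
$$
g=\Big(1-\sum_{i}A_{ii}^2\,\partial_i^2\Big)^{s}f^*\qquad\text{on }\Omega .
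$$
The function $g$ is continuous in $(x,\vartheta)\in\Omega\times\mathcal P$ (Appendix C.1). When $s$ is an integer, it is obtained by applying a differential operator to $f-m_0$.

### 3.2 Generalized Normal Predictions and Calibration below a Threshold

Let $\Theta_\beta$ be the cumulative distribution function (CDF) with density proportional to $\exp(-|z|^\beta)$. Following Pion and Vazquez (2026), consider the predictive CDFs
$$
\hat F_n^{\beta,\lambda}(z\mid x)=\Theta_\beta\Big(\frac{z-f_n(x)}{\lambda\,\sigma_n(x)}\Big).
$$
Here $\lambda$ absorbs the GP variance parameter, and $\beta=2$ gives Gaussian predictions. For a threshold $t$ such that $\mu(f\le t)>0$ and $\mu(f=t)=0$, their tKS–PIT metric is
$$
J_n(\vartheta,\beta,\lambda)=\sup_{v\in[0,1]}\big|\mathsf P_n\big(U_t\le v\mid f(X)\le t\big)-v\big|,
\qquad
U_t=\frac{\hat F_n^{\beta,\lambda}(f(X)\mid X)}{\hat F_n^{\beta,\lambda}(t\mid X)} .
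$$
We allow $t=+\infty$, which corresponds to calibration over all of $\mathbb X$.

## 4 Prediction Errors on Arbitrary Designs

The first result separates the roles of the function and the design.

**Theorem 4.1.** *Assume (S), and let $\mathbb K\subset\Omega$ be compact. There are a constant $C$ and a function $\varepsilon(h)\to0$ as $h\to0$ with the following property. For every design with sufficiently small fill distance, every $\vartheta\in\mathcal P$ and every $x\in\mathbb K$,*
$$
\Big|f(x)-f_n(x)-g(x)\int_{\mathbb X}k_n(x,y)\,dy\Big|\le\varepsilon(h_n)\,h_n^{\alpha}\,\sigma_n(x),
$$
$$
\Big|\int_{\mathbb X}k_n(x,y)\,dy\Big|\le Ch_n^\alpha\,\sigma_n(x),\qquad\sigma_n(x)\le Ch_n^\nu .
$$
*In particular, $\sup_{\mathbb K}|f-f_n|=O(h_n^{2\nu+d})$.*

*Proof.* See Appendix C.1.

No boundary condition is imposed on $f$, and the design points may cluster arbitrarily. The theorem thus applies to the dense sequences that expected improvement with tcGP generates under fixed hyperparameters (Pion and Vazquez, 2026).

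If $h_n=O(n^{-1/d})$, then $n^{\alpha/d}R_n$ is bounded on $\mathbb K$. At this scale, unbounded interior errors therefore require holes much larger than the typical spacing.

## 5 The Limit Law on Random Designs

### 5.1 A Universal Random Variable

Let $F\subset\mathbb R^d$ be closed, with $0\notin F$. Its *Green function* is the function $G_F\in H^s(\mathbb R^d)$ that vanishes on $F$ and satisfies
$$
\int(-\Delta)^{s/2}G_F\;(-\Delta)^{s/2}v=v(0)\qquad\text{for all }v\in H^s(\mathbb R^d)\text{ vanishing on }F .
$$
When $G_F$ exists and is integrable, set
$$
W(F)=\frac{\int G_F(y)\,dy}{\sqrt{G_F(0)}} .
$$
Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, and let $W=W(\Pi)$. Appendix B shows that $W$ is defined almost surely. Its law depends only on $\nu$ and $d$.

**Theorem 5.1.** *Assume (S) and (D), and set*
$$
\gamma(x)=(\det A)^{-s/d}\,q(x)^{-\alpha/d}\,g(x).
$$
*For every bounded Lipschitz function $\psi$,*
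$$
\sup_{\vartheta\in\mathcal P}\Big|\mathsf E_n\,\psi\big(X,n^{\alpha/d}R_n(X)\big)-\mathsf E\,\psi\big(X,\gamma(X)W\big)\Big|\longrightarrow0
$$
*in probability, where $X\sim\mu$ and $W$ are independent.*

*Proof.* See Appendix C.2.

Because the convergence is uniform, the mean and lengthscales may be selected from the data within $\mathcal P$, for instance by maximum likelihood.

### 5.2 Tails of the Limit

Call $F$ a *cavity set* if $0\notin F$ and $F=E\cup Z$, where $Z$ is finite and $E$ is the closure of an open set with bounded complement. Then $W(F)$ is well defined (Appendix B). Writing $|F^c|$ for the volume of the complement, let
$$
\lambda_\pm=\sup_{F\text{ cavity set}}\ \frac{\max\{\pm W(F),0\}}{|F^c|^{1/\beta_*}} .
$$
The ratio is invariant under dilations.

**Theorem 5.2.** *For every $\nu>0$ and $d\ge1$,*
$$
\lim_{z\to\infty}z^{-\beta_*}\log\mathsf P(\pm W>z)=-\lambda_\pm^{-\beta_*},\qquad\beta_*=\frac{d}{\nu+d}.
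$$
*Both constants are finite, and $\lambda_+>0$. If $\nu>1/2$, then $\lambda_->0$ as well. When $\lambda_-=0$, the corresponding limit is $-\infty$.*

*Proof.* See Appendix D.

Since $\beta_*<1$, the tail of $|W|$ is heavier than that of any Laplace distribution. For the Matérn $5/2$ kernel, $\beta_*$ equals $4/9$, $8/13$ and $12/17$ in dimensions $2$, $4$ and $6$.

**Example.** For $d=1$ and $\nu=1/2$, $G_\Pi$ is a tent function between the two points of $\Pi$ adjacent to the origin. Their distances $E_1,E_2$ to the origin are independent standard exponential variables, and
$$
W=\tfrac12\sqrt{E_1E_2(E_1+E_2)} .
$$
Here $\beta_*=2/3$, $\lambda_+=1/4$ and $\lambda_-=0$.

### 5.3 Functions of Intermediate Smoothness

**Theorem 5.3.** *Assume (D), and fix $A$ and $m_0=0$. Let $f$ be a centered Matérn GP, independent of the design, with arbitrary variance and lengthscales and with smoothness $\nu_0\in(\nu,2\nu+d)$. Set $b=\nu_0-\nu$. There is a positive random variable $T$ such that, for every bounded Lipschitz $\psi$,*
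$$
\mathsf E_n\,\psi\big(X,n^{b/d}R_n(X)\big)\longrightarrow\mathsf E\,\psi\big(X,q(X)^{-b/d}\,T\mathcal N\big)
$$
*in probability. Here $\mathcal N$ is standard normal, and $X$, $T$, $\mathcal N$ are independent. Moreover, for some $\lambda\in(0,\infty)$,*
$$
\log\mathsf P(\pm T\mathcal N>z)\sim-(z/\lambda)^{\beta}\quad\text{as }z\to\infty,\qquad\frac1\beta=\frac12+\frac{\nu_0-\nu}{d}.
$$

*Proof.* See Appendix E.1.

When $\nu_0>2\nu+d$, the sample paths satisfy (S), and Theorem 5.1 applies to almost every path.

## 6 Consequences for Calibration below a Threshold

Let $t$ be as in Section 3.2, and let $\mu_t=\mu(\cdot\mid f\le t)$.

**Corollary 6.1.** *Assume (S) and (D). Suppose that $0<\|\gamma\|_{L^\infty(\mu_t)}<\infty$ for each $\vartheta\in\mathcal P$. Let $\mathcal B\subset(0,\infty)$ be compact.*

*(a) For $X\sim\mu_t$, the limit $Y=\gamma(X)W$ satisfies*
$$
\log\mathsf P(|Y|>z)\sim-(z/\lambda_*)^{\beta_*},\qquad\lambda_*=\|\gamma\|_{L^\infty(\mu_t)}\max(\lambda_+,\lambda_-).
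$$
*If $\nu>1/2$, each of the two tails of $Y$ has this form, with its own positive scale.*

*(b) If $\beta_*\notin\mathcal B$, there is $c>0$ such that*
$$
\mathsf P\Big(\inf_{\vartheta\in\mathcal P,\ \beta\in\mathcal B,\ \lambda>0}J_n(\vartheta,\beta,\lambda)\ge c\Big)\longrightarrow1 .
$$

*(c) If $n^{\alpha/d}\lambda_n\to\infty$, the infimum of $J_n$ over $\vartheta\in\mathcal P$, $\beta\in\mathcal B$ and $\lambda\ge\lambda_n$ is at least $1/2-o_{\mathsf P}(1)$.*

*Proof.* See Appendix E.2.

The function $\gamma$ is bounded on the sublevel set if this set does not touch $\partial\mathbb X$, or if $s$ is an integer. Taking $\mathcal B=\{2\}$ in (b) shows that no variance estimator calibrates the Gaussian predictions, even one that knows $f$.

Part (c) concerns the scale. The maximum likelihood variance is $1/n$ times the squared RKHS norm of $f_n-m_0$, and this norm converges to that of $f^*$. The resulting $\lambda$ has order $n^{-1/2}$, whereas the errors have order $n^{-1-\nu/d}$. In the setting of the corollary, a correction factor confined to a fixed interval, as in tcGP, cannot give asymptotic calibration. The factor would have to decrease like $n^{-1/2-\nu/d}$.

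## 7 Discussion and Limitations

The results explain why generalized normal tails arise for smooth functions on random designs, and they give the exponent in terms of $\nu$ and $d$. They do not say that the whole limit law is generalized normal. The example of Section 5.2 shows that it need not even be symmetric.

The tails are those of the limit law, so $n$ tends to infinity before $z$ does. The limit theorems concern i.i.d. designs. For adaptive BO designs, only Theorem 4.1 is proved. When $s$ is not an integer, we do not bound $\gamma$ near $\partial\mathbb X$, and the tails over the whole box could be heavier. The cases $\nu_0<\nu$ and $\nu_0=2\nu+d$, and lengthscales that leave every compact set, are not treated.

## Appendices

Appendix A lists standard tools. Appendix B proves the decay and continuity of Green functions. Appendix C derives the expansion and the limit law, Appendix D the tails, and Appendix E the remaining results.

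## A Notation and Standard Tools

For $\kappa\ge0$ and $v,w\in H^s=H^s(\mathbb R^d)$, set
$$
\langle v,w\rangle_\kappa=(2\pi)^{-d}\int(\kappa^2+|A\xi|^2)^s\,\hat v\,\overline{\hat w}\,d\xi,\qquad\|v\|_\kappa^2=\langle v,v\rangle_\kappa .
$$
Let $L_\kappa$ be the associated Fourier multiplier. The RKHS inner product corresponds to $\kappa=1$. Lebesgue norms are always written $\|\cdot\|_{L^p}$. Constants are uniform over $\mathcal P$, and $B_R$ is the open ball of radius $R$ centered at $0$.

For a closed set $F\not\ni0$, let $V(F)=\{v\in H^s:v|_F=0\}$. The *normalized Green function* of $(F,\kappa)$ is the function $u\in V(F)$ such that
$$
\|u\|_\kappa=1,\qquad u(0)>0,\qquad u(0)\,\langle u,v\rangle_\kappa=v(0)\quad\text{for all }v\in V(F).\tag{1}
$$
It is the unique unit vector of $V(F)$ maximizing $v(0)$. It exists for $\kappa>0$ by the Riesz theorem. For $\kappa=0$, we denote it by $u_F$ when it exists. Thus $W(F)=\int u_F$ when $A=I$. A change of variables shows that
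$$
\ell^{-\nu}u(\ell\,\cdot)\ \text{ is the normalized Green function of }(F/\ell,\ \kappa\ell).\tag{2}
$$

**(T1) Functions with many zeros.** There is $c_0>0$ with the following property. If $U$ is a union of cubes from a grid of side $\ell$, and $\operatorname{dist}(\cdot,F)\le c_0\ell$ on $U$, then
$$
\|v\|_{L^2(U)}\le C\ell^s\|v\|_\kappa\qquad(v\in V(F)).
$$
Indeed, on a unit cube $Q$, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give a polynomial $P$ of degree less than $s$ with $\|v-P\|_{L^\infty(Q)}\le C|v|_{H^s(Q)}$. For small $c_0$, Markov's inequality gives $\|P\|_{L^\infty(Q)}\le2\sup_{F\cap Q}|P|$. It remains to rescale and sum the squared Sobolev–Slobodeckij seminorms. This is the argument of Narcowich et al. (2005).

**(T2) Commutators.** Let $\kappa\le1$, and let $\chi$ be smooth and bounded with bounded derivatives. Then
$$
|\langle\chi v,w\rangle_\kappa-\langle v,\chi w\rangle_\kappa|\le C_\chi\|v\|_{H^{s-1/2}}\|w\|_{H^{s-1/2}},
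$$
where $C_\chi$ depends only on the supremum norms of finitely many derivatives of $\chi$. The high-frequency part of $L_\kappa$ is a pseudodifferential operator of order $2s$, so its commutator with $\chi$ has order $2s-1$ (E. M. Stein, 1993, Chapter VI). The low-frequency part is bounded on $L^2$, and $s>1/2$. We use this together with the following consequence of interpolation, for $\omega\le1$:
$$
\|v\|_{L^2}\le C\omega^s\|v\|_\kappa\quad\Longrightarrow\quad\|v\|_{H^{s-1/2}}\le C'\omega^{1/2}\|v\|_\kappa.\tag{3}
$$

**(T3) Disjoint supports.** If the supports of $v$ and $w$ are at positive distance, then
$$
|\langle v,w\rangle_\kappa|\le C\iint|v(x)|\,|w(y)|\,|x-y|^{-2\alpha}\,dx\,dy,
$$
uniformly in $\kappa\ge0$. For $A=I$, the kernel of $L_\kappa$ away from the origin is a constant multiple of $|z|^{-2\alpha}(\kappa|z|)^\alpha K_\alpha(\kappa|z|)$, where $K_\alpha$ is the modified Bessel function. The function $t^\alpha K_\alpha(t)$ is bounded and extends continuously to $0$. The general case follows by a linear change of variables.

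**(T4) The ball.** Let $A=I$ and $\kappa=0$. The reproducing kernel of the functions of $H^s$ vanishing outside $B_1$ is
$$
G(x,y)=c\,|x-y|^{2\nu}\int_0^{\varrho(x,y)}\frac{t^{s-1}}{(1+t)^{d/2}}\,dt,\qquad\varrho(x,y)=\frac{(1-|x|^2)(1-|y|^2)}{|x-y|^2},
$$
extended by continuity to the diagonal. Moreover, $\int G(x,y)\,dy=c'(1-|x|^2)^s$, and $c,c'>0$. These formulas hold for every real order (Dipierro and Grunau, 2017; Dyda et al., 2017; Abatangelo et al., 2018).

## B Green Functions in the Presence of Holes

### B.1 Decay

Say that $F$ is *$r$-dense up to $D$* if
$$
\operatorname{dist}(y,F)\le\max\big(r,\sqrt{r|y|}\big)\qquad\text{whenever }|y|\le D .
$$
For $D=\infty$, we simply say *$r$-dense*. Fix a smooth $\eta$ with values in $[0,1]$, equal to $0$ on $B_1$ and to $1$ outside $B_2$. Write $\eta_R=\eta(\cdot/R)$.

Fix $\delta\in(0,1]$ and set $D=\delta/\kappa\in(0,\infty]$. Constants may now depend on $\delta$. We split a normalized Green function as
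$$
u^{\rm far}=\eta_{D/8}\,u,\qquad u^{\rm near}=u-u^{\rm far},
$$
with $u^{\rm far}=0$ when $\kappa=0$.

**Lemma B.1.** *Let $F$ be $r$-dense up to $D$, with $8r\le D$. Let $u$ be its normalized Green function, assumed to exist if $\kappa=0$. For finite $R\in[r,D]$ and $v\in V(F)$,*
$$
\|v\|_{L^2(B_{4R})}\le CR^s\|v\|_\kappa,\qquad\|\eta_Rv\|_\kappa\le C\|v\|_\kappa,\tag{4}
$$
$$
\|\eta_Ru\|_\kappa\le C(r/R)^\alpha,\qquad\int_{|y|>R}|u^{\rm near}|\le Cr^\alpha(r/R)^{s/2}.\tag{5}
$$
*Moreover,*
$$
\|u^{\rm near}\|_{L^1}\le Cr^\alpha,\quad\|u^{\rm far}\|_\kappa\le C(\kappa r)^\alpha,\quad\|u\|_{L^2}\le Cr^s,\quad u(0)\le Cr^\nu.\tag{6}
$$

*Proof.* By (2), we may take $r=1$.

*Step 1: proof of (4).* Consider the cube centered at $0$ with side $C_1R$, for a large constant $C_1$. If it lies in $B_D$, (T1) gives the first inequality. Otherwise $\kappa R$ is bounded below, and we use $\|v\|_{L^2}\le\kappa^{-s}\|v\|_\kappa$. For the second inequality, rescale $R$ to $1$, so that $\kappa\le1$. Then
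$$
\|(1-\eta)v\|_\kappa\le C\|v\|_{H^s(B_4)}\le C\big(\|v\|_{L^2(B_4)}+\|v\|_0\big)\le C\|v\|_\kappa .
$$

*Step 2: an energy inequality.* Set
$$
e(R)=\|\eta_Ru\|_\kappa,\qquad\tau(R)=\int|u(y)|\,(R+|y|)^{-2\alpha}\,dy .
$$
Let $K\ge32$ be a large power of two. Until $K$ is fixed in Step 3, constants denoted by $C$ do not depend on it. We claim that
$$
e(R)\le CR^{-1/4}e(R/8)+CR^\alpha\tau(R)\qquad(K\le R\le D/K).\tag{7}
$$
Put $\omega=R^{-1/2}$ and rescale $R$ to $1$. Then $\kappa\le1$ and $\operatorname{dist}(\cdot,F)\le4\omega$ on $B_{16}$. In the new units, (7) reads $e(1)\le C\omega^{1/2}e(1/8)+C\tau(1)$.

Introduce the symmetric form
$$
\Gamma(v,w)=\langle\eta v,\eta w\rangle_\kappa-\tfrac12\langle\eta^2v,w\rangle_\kappa-\tfrac12\langle v,\eta^2w\rangle_\kappa .
$$
By (1), $\langle u,\eta^2u\rangle_\kappa=0$, so $\Gamma(u,u)=e(1)^2$. Write $u=u_1+u_2+u_3$, where
$$
u_1=(1-\eta_{1/4})u,\qquad u_2=(\eta_{1/4}-\eta_4)u,\qquad u_3=\eta_4u .
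$$
Since $\eta u_1=0$ and $\eta u_3=u_3$,
$$
\Gamma(u_1,w)=-\tfrac12\langle u_1,\eta^2w\rangle_\kappa,\qquad\Gamma(u_3,w)=-\tfrac12\langle u_3,(1-\eta)^2w\rangle_\kappa .
$$
In each product, the supports are at distance at least $1/2$, and one of them lies in $\overline{B_2}$. Hence (T3) gives
$$
|\Gamma(u,u)-\Gamma(u_2,u_2)|=|\Gamma(u_1+u_3,\,u+u_2)|\le C\tau(1)^2 .
$$
Next, $u_2=(\eta_{1/4}-\eta_4)\eta_{1/8}u$, so $\|u_2\|_\kappa\le Ce(1/8)$ by (4). By (T1), $\|u_2\|_{L^2}\le C\omega^s\|u_2\|_\kappa$. Applying (T2) with $\chi=\eta$, $v=u_2$ and $w=\eta u_2$, and then (3), yields $|\Gamma(u_2,u_2)|\le C\omega\,e(1/8)^2$. This proves (7).

*Step 3: iteration.* Return to the units where $r=1$. Let $\mathcal A_S=\{S\le|y|<2S\}$, where $S$ is a power of two. For $R'\le S/4$, we have $u=\eta_{R'}u$ on $\mathcal A_S$. Apply (T1) to $\eta_{R'}u$ with cubes of side $C\sqrt S$, or use $\|\cdot\|_{L^2}\le\kappa^{-s}\|\cdot\|_\kappa$. This gives
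$$
\|u\|_{L^2(\mathcal A_S)}\le
\begin{cases}
CS^{s/2}\,e(R'),&K\le S\le D/4,\\
CD^{s}\,e(R'),&S>D/4.
\end{cases}\tag{8}
$$
Set $a(R)=R^\alpha e(R)$, and let $R\in[K,D/K]$ be a power of two. Split $\tau(R)$ over $B_K$ and the annuli. Use Cauchy–Schwarz, (4) on $B_K$, and (8) with $R'=\min(S,R)/4$. Since $\alpha=s+d/2$,
$$
R^{2\alpha}\tau(R)\le CK^\alpha+C\sum_{K\le S\le R}S^{-s/2}a(S/4)+C\big(R^{-s/2}+(R/D)^\alpha\big)a(R/4).
$$
Together with (7), and since $s/2>1/4$, this implies
$$
a(R)\le CK^\alpha+CK^{-1/4}\max_{1\le S<R}a(S),
$$
where the maximum is over powers of two. Fix $K$ such that $CK^{-1/4}\le1/2$. For $R\le K$, (4) bounds $a(R)$. By induction, $a$ is bounded on all powers of two up to $D/K$.

For any other $R\in[K,D]$, let $R'$ be the largest power of two not exceeding $R/K$. Then $\eta_Ru=\eta_R\eta_{R'}u$, so $e(R)\le Ce(R')$ by (4). This proves the first bound in (5), and hence the bound on $u^{\rm far}$.

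*Step 4: the remaining bounds.* For $K\le S\le D/4$, (8) now gives
$$
\|u\|_{L^2(\mathcal A_S)}\le CS^{s/2-\alpha},\qquad\|u\|_{L^1(\mathcal A_S)}\le CS^{-s/2}.
$$
The function $u^{\rm near}$ vanishes outside $B_{D/4}$ and satisfies $|u^{\rm near}|\le|u|$. Summing over annuli, and using (4) near the origin, proves its $L^1$ bounds and $\|u^{\rm near}\|_{L^2}\le C$. Also $\|u^{\rm far}\|_{L^2}\le C\kappa^{\alpha-s}\le C$. Finally, $u(0)\le C\|u\|_{H^s}\le C$. ∎

### B.2 Existence and Continuity

**Lemma B.2.** *Let $\kappa_j\ge0$ tend to $0$, and let $A_j\to A$. Let $F_j$ be $r$-dense up to $\delta/\kappa_j$, with normalized Green function $u_j$. Let $F\not\ni0$ be closed, and assume that*

1. *every point of $F$ is a limit of points of $F_j$;*
2. *every compactly supported $v\in V(F)$ is the limit in $H^s$ of functions $v_j\in V(F_j)$.*

*Then $u_F$ exists, and $u_j^{\rm near}\to u_F$ in $L^1$.*

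*Proof.* By (6), the sequence $(u_j)$ is bounded in $H^s$. Consider a subsequence converging weakly to $u$. It also converges locally uniformly, so $u\in V(F)$ by the first assumption.

The inner products converge to $\langle\cdot,\cdot\rangle_0$ in norm, as bilinear forms on $H^s$. Passing to the limit in (1), tested with $v_j$, gives $u(0)\langle u,v\rangle_0=v(0)$ for compactly supported $v\in V(F)$. Smooth truncation extends this identity to all of $V(F)$. Choosing $v(0)\ne0$ shows that $u(0)>0$, and choosing $v=u$ shows that $\|u\|_0=1$. Thus $u=u_F$.

By uniqueness, the whole sequence converges locally uniformly. The tail bound in (5) gives convergence in $L^1$. ∎

Taking $F_j=F$ and $\kappa_j>0$ shows that $u_F$ exists and is integrable for every $r$-dense closed set $F\not\ni0$. This includes all cavity sets.

We will check the second assumption in one situation only. Near the support of $v$, the set $F_j$ consists of a subset of the non-isolated part of $F$, together with finitely many points $z_i^j$ converging to distinct isolated points of $F$. One then takes $v_j=v-\sum_iv(z_i^j)\,\phi(\cdot-z_i^j)$, where $\phi$ is smooth, has small support, and satisfies $\phi(0)=1$.

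### B.3 Sizes of Random Holes

For $x\in\Omega\setminus\mathcal X_n$ with $\operatorname{dist}(x,\partial\mathbb X)>2\delta$, let $r_n(x)$ be the smallest $r$ such that $\mathcal X_n-x$ is $r$-dense up to $\delta$. Then $0<r_n(x)\le h_n$.

**Lemma B.3.** *A Poisson process of intensity $N$ fails to be $r$-dense with probability at most $Ce^{-cNr^d}$. Under (D), $\mathsf P(r_n(x)>r)\le Ce^{-cnr^d}$ for $r\le\delta$.*

*Proof.* Suppose that the density condition fails at $y$. Let $j\ge0$ be the smallest integer with $|y|\le2^jr$. In a fixed grid of cubes of diameter $2^{(j-1)/2}r$, the cube containing $y$ is empty. There are at most $C2^{jd/2}$ possible cubes for each $j$. For the design, the relevant cubes lie in $\mathbb X-x$. The probability is thus at most
$$
\sum_{j\ge0}C2^{jd/2}\exp\big(-c\,2^{jd/2}Nr^d\big),
$$
with $N=n$ in the second case. This proves the claim when $Nr^d\ge1$. Otherwise it holds after enlarging $C$. ∎

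In particular, $u_\Pi$ and $W$ are defined almost surely.

## C The Expansion and the Limit Law

### C.1 Proof of Theorem 4.1

Among the extensions of $f-m_0$, the function $f^*$ is characterized by $\langle f^*,v\rangle_1=0$ for all $v\in H^s$ vanishing on $\mathbb X$. By the Lax–Milgram theorem, $f^*\in H^s$ depends continuously on $\vartheta$.

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near a given point. Then $L_1(\chi f^*)$ is continuous, because $L_1$ has order $2s<p$ (E. M. Stein, 1993, Chapter VI). Near that point, $L_1((1-\chi)f^*)$ is given by the smooth kernel in (T3). Both terms depend continuously on $\vartheta$. This proves the joint continuity of $g$.

Define $\varepsilon_0(h)$ as the supremum of
$$
|\langle f^*,v\rangle_1|+\|v\|_{L^1(\mathbb X)}
$$
over $\vartheta\in\mathcal P$ and over all $v$ with $\|v\|_1\le1$ that vanish on some design of fill distance at most $h$. Then $\varepsilon_0(h)\to0$. Indeed, along any sequence with $h\to0$, we can extract a subsequence on which $\vartheta$ converges and $v$ converges weakly in $H^s$ and uniformly on $\mathbb X$. The limit vanishes on $\mathbb X$, so both terms tend to zero. Since $f^*-(f_n-m_0)$ is the orthogonal projection of $f^*$ on the functions vanishing on $\mathcal X_n$, its norm is at most $\varepsilon_0(h_n)$.

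Choose $\delta\le1$ with $2\delta<\operatorname{dist}(\mathbb K,\partial\mathbb X)$. The theorem is trivial at design points, so let $x\in\mathbb K\setminus\mathcal X_n$ and translate $x$ to the origin. The function $u=k_n(x,\cdot)/\sigma_n(x)$ is the normalized Green function of $(\mathcal X_n,1)$. By the same projection property,
$$
R_n(x)=\langle f^*,u\rangle_1=\int g\,u^{\rm near}+\langle f^*,u^{\rm far}\rangle_1 .
$$
Apply Lemma B.1 with $r=r_n(x)$. Since $u^{\rm far}$ vanishes on $\mathcal X_n$, (6) gives
$$
|\langle f^*,u^{\rm far}\rangle_1|+\|u^{\rm far}\|_{L^1(\mathbb X)}\le C\varepsilon_0(h_n)\,r^\alpha .
$$
Split $\int(g-g(x))\,u^{\rm near}$ at distance $\sqrt{h_n}$ from $x$. The inner part is $o(1)\,r^\alpha$, by (6) and the uniform continuity of $g$ on compact subsets of $\Omega\times\mathcal P$. The outer part is $O(h_n^{s/4})\,r^\alpha$ by (5). Hence, for some function $\varepsilon(h)\to0$,
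$$
\Big|R_n(x)-g(x)\int u^{\rm near}\Big|\le\varepsilon(h_n)\,r_n(x)^\alpha.\tag{9}
$$
The bound on $\|u^{\rm far}\|_{L^1(\mathbb X)}$ allows us to replace $\int u^{\rm near}$ by $\int_{\mathbb X}u$. The theorem follows from (6), $r_n(x)\le h_n$ and $u(x)=\sigma_n(x)$. ∎

### C.2 Proof of Theorem 5.1

Let $\ell_n=n^{-1/d}$. Fix distinct points $x,x'\in\Omega$, and choose $\delta$ suitable for both. The point processes $(\mathcal X_n-x)/\ell_n$ and $(\mathcal X_n-x')/\ell_n$ converge jointly in law to independent Poisson processes $\Pi_x$ and $\Pi_{x'}$, with intensities $q(x)$ and $q(x')$. By Lemma B.3, $r_n(x)/\ell_n$ and $r_n(x')/\ell_n$ are tight.

Every subsequence therefore has a further subsequence along which these four objects converge in law. By Skorokhod's representation, we may assume that they converge almost surely. By (2), the function
$$
u_{n,x}(y)=\ell_n^{-\nu}\,k_n(x,x+\ell_ny)/\sigma_n(x)
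$$
is the normalized Green function of $((\mathcal X_n-x)/\ell_n,\ \ell_n)$. Lemma B.2 yields
$$
u_{n,x}^{\rm near}\longrightarrow u_{\Pi_x}\quad\text{in }L^1,\tag{10}
$$
and likewise at $x'$. This holds along every convergent sequence of matrices $A_n$. Hence the convergence is uniform in $A$, and the limit is continuous in $A$.

The substitution $y=Az$ gives $\int u_{\Pi_x}=(\det A)^{1/2}\,W(A^{-1}\Pi_x)$. The process $A^{-1}\Pi_x$ has intensity $q(x)\det A$, and $W(\ell F)=\ell^\alpha W(F)$ by (2). Thus $g(x)\int u_{\Pi_x}$ has the law of $\gamma(x)W$.

Since $h_n\to0$ in probability, (9) and (10) show that
$$
\big(\ell_n^{-\alpha}R_n(x),\ \ell_n^{-\alpha}R_n(x')\big)
$$
converges in law, in the space of continuous functions of $\vartheta$, to a pair with independent components. For fixed $\vartheta$, these components are distributed as $\gamma(x)W$ and $\gamma(x')W$.

Let $I_n(\vartheta)=\int\psi(x,\ell_n^{-\alpha}R_n(x))\,\mu(dx)$, and let $I(\vartheta)$ be the claimed limit, which is continuous in $\vartheta$. Dominated convergence over $x$ and $(x,x')$ gives $\mathsf EI_n\to I$ and $\mathsf EI_n^2\to I^2$. Hence $I_n(\vartheta)\to I(\vartheta)$ in probability.

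Convergence in the space of continuous functions, followed by dominated convergence over $x$, also gives
$$
\lim_{\epsilon\to0}\ \limsup_n\ \mathsf E\sup_{|\vartheta-\vartheta'|\le\epsilon}|I_n(\vartheta)-I_n(\vartheta')|=0 .
$$
A finite covering of $\mathcal P$ completes the proof. ∎

## D Tail Asymptotics

In this appendix, $\kappa=0$ and $A$ is fixed. The next lemma replaces monotonicity in the obstacles. It will allow us to fill in regions where the obstacles are already dense.

**Lemma D.1.** *Fix a smooth function $\chi_0$ with compact support in the open unit cube. Let $U$ be a finite union of closed cubes from a grid of side $\ell$, with $0\notin U$. Let $\chi$ be the sum of the rescaled copies of $\chi_0$ on these cubes. If $u_F$ exists and $\operatorname{dist}(\cdot,F)\le\omega\ell$ on $U$, with $\omega$ small enough, then*
$$
\|\chi u_F\|_0\le C\omega^{1/2}.
$$
*The constant depends on $\chi_0$, but not on $\ell$, $F$ or the number of cubes.*

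*Proof.* By (2), take $\ell=1$. Write $u=u_F$ and $v=\chi u$. Subdivide the cubes into cubes of side comparable to $\omega$. Then (T1) and (3) give
$$
\|u\|_{L^2(U)}\le C,\qquad\|v\|_{H^{s-1/2}}\le C\omega^{1/2}\|v\|_0 .
$$
By (1), $\langle u,\chi v\rangle_0=0$, so
$$
\|v\|_0^2=\langle\chi u,v\rangle_0-\langle u,\chi v\rangle_0 .
$$
Split $u=u_{\rm lo}+u_{\rm hi}$, where $\hat u_{\rm lo}=\hat u\,\mathbf 1_{\{|\xi|\le1\}}$. Since $\|u_{\rm hi}\|_{H^s}\le C$, (T2) bounds the contribution of $u_{\rm hi}$ by $C\|v\|_{H^{s-1/2}}$.

Fix an integer $M\ge2s$. The $L^2$ norms of $L_0u_{\rm lo}$ and $\nabla^Mu_{\rm lo}$ are at most $C\|u\|_0=C$. Also $\|u_{\rm lo}\|_{L^2(U)}\le\|u\|_{L^2(U)}+\|u_{\rm hi}\|_{L^2}\le C$. Interpolating derivatives on each cube gives
$$
\|\chi u_{\rm lo}\|_{H^M}^2\le C\big(\|u_{\rm lo}\|_{L^2(U)}^2+\|\nabla^Mu_{\rm lo}\|_{L^2(U)}^2\big)\le C .
$$
The contribution of $u_{\rm lo}$ is therefore at most $C\|v\|_{L^2}$. Altogether, $\|v\|_0^2\le C\omega^{1/2}\|v\|_0$. ∎

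**Proposition D.2.** *Let $b\in(0,\alpha]$, and let $\Psi$ be a real functional on $L^1\cap H^s$ with $\Psi(0)=0$. Assume that $\Psi(u_{\ell F})=\ell^b\Psi(u_F)$ for all $\ell>0$, and that*
$$
|\Psi(v)-\Psi(w)|\le C\|v-w\|_{L^1}^{b/\alpha}\qquad\text{if }\|v\|_0,\|w\|_0\le1.\tag{11}
$$
*Let $\lambda$ be the supremum of $\max\{\Psi(u_F),0\}/|F^c|^{b/d}$ over cavity sets. Then $\lambda<\infty$ and*
$$
\lim_{z\to\infty}z^{-d/b}\log\mathsf P\big(\Psi(u_\Pi)>z\big)=-\lambda^{-d/b}.
$$

*Proof.* Let $\Pi_N$ be a Poisson process of intensity $N=z^{d/b}$. By scaling, the probability in the statement equals $p_N=\mathsf P(\Psi(u_{\Pi_N})>1)$.

*Step 1: lower bound.* Let $F=E\cup\{z_1,\dots,z_k\}$ be a cavity set with $z_i\notin E$ and $\Psi(u_F)>1$. Consider the event that $\Pi_N\setminus E$ consists of exactly one point within distance $1/N$ of each $z_i$. Its probability is $\exp(-N|F^c|+O(\log N))$, and it is independent of $\Pi_N\cap E$.

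Couple the processes $\Pi_N\cap E$ so that they increase with $N$. Almost surely, they become dense in $E$, and they are $r$-dense for a common finite $r$ when $N\ge1$. Lemma B.2 and (11) show that, conditionally on the event, $\Psi(u_{\Pi_N})\to\Psi(u_F)$ in probability. Hence $\liminf N^{-1}\log p_N\ge-|F^c|$. Optimizing over cavity sets and their dilations gives the lower bound $-\lambda^{-d/b}$.

By (6) and (11), $|\Psi(u_F)|\le Cr^b$ for every $r$-dense $F$. Lemma B.3 then gives $p_N\le Ce^{-cN}$. Comparing with the lower bound shows that $\lambda<\infty$.

*Step 2: a volume bound for limit sets.* We use the Fell topology on closed subsets of $\mathbb R^d$ (Molchanov, 2005). It is compact and metrizable. Convergence to a nonempty set is locally uniform convergence of the distance functions. The sets missing a given compact set form an open family.

Fix $r$. Let $\mathcal F_r$ be the closure of the family of locally finite $r$-dense sets $Z\not\ni0$ with $\Psi(u_Z)>1$. We claim that
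$$
|F^c|\ge\lambda^{-d/b}\qquad\text{for every }F\in\mathcal F_r.\tag{12}
$$
Let $Z_j\to F$ be a sequence from this family, and write $u_j=u_{Z_j}$. We may assume that $|F^c|<\infty$. Given $\epsilon\in(0,1/4)$, make the following choices in order.

- By (5), choose $R\ge r$ such that $\|\eta_Ru_j\|_0\le\epsilon$ for all $j$.
- For a cube $Q$, let $Q'$ be the concentric cube shrunk by a fixed factor. Choose this factor so close to $1$ that $|Q\setminus Q'|/|Q|\le\epsilon/|B_{2R}|$. Choose $\chi_0$ equal to $1$ on the shrunken unit cube.
- Choose a small $\omega>0$, specified below. Call a closed dyadic cube $Q$ of side $\ell$ *good* if $Q\subset B_{2R}\setminus\{0\}$ and $|Q\setminus F|\le\omega^d|Q|$.
- By the Lebesgue density theorem, choose $\ell$ so small that the good cubes cover $F\cap B_{2R}$ up to volume $\epsilon$.

Every point of a good cube is within $C\omega\ell$ of $F$. The same holds for $Z_j$ when $j$ is large. Let $\chi$ be the function of Lemma D.1 for the good cubes. By that lemma and (4), $\omega$ can be chosen, independently of $\ell$, so that $\|(1-\eta_R)\chi u_j\|_0\le\epsilon$ for large $j$.

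For such a $j$, define the cavity set
$$
F_j=Z_j\cup\{|y|\ge2R\}\cup\bigcup_{Q\text{ good}}Q' .
$$
It is $r$-dense, and $|F_j^c|\le|F^c|+2\epsilon$. The function $v_j=(1-\eta_R)(1-\chi)u_j$ belongs to $V(F_j)$ and satisfies $\|u_j-v_j\|_0\le2\epsilon$.

On $V(F_j)\subset V(Z_j)$, evaluation at $0$ is a positive multiple of $\langle u_j,\cdot\rangle_0$. The maximizing property of $u_{F_j}$ therefore gives
$$
\langle u_j,u_{F_j}\rangle_0\ge\frac{\langle u_j,v_j\rangle_0}{\|v_j\|_0}\ge1-4\epsilon ,
$$
so $\|u_j-u_{F_j}\|_0\le3\sqrt\epsilon$. For every $S\ge r$, (4) and (5) imply
$$
\|u_j-u_{F_j}\|_{L^1}\le CS^\alpha\sqrt\epsilon+Cr^\alpha(r/S)^{s/2}.
$$
The infimum over $S$ of the right-hand side tends to zero with $\epsilon$. By (11),
$$
1-o(1)\le\Psi(u_{F_j})\le\lambda\,(|F^c|+2\epsilon)^{b/d}\qquad\text{as }\epsilon\to0 .
$$
This proves (12). If $\lambda=0$, it shows that $|F^c|$ cannot be finite.

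*Step 3: upper bound.* Let $I<\lambda^{-d/b}$. By (12), each $F\in\mathcal F_r$ misses a compact set of volume greater than $I$. By compactness of $\mathcal F_r$, finitely many such compact sets suffice, say $M$ of them. Lemma B.3 gives
$$
p_N\le Me^{-NI}+Ce^{-cNr^d}.
$$
Let $N\to\infty$, then $r\to\infty$, and then $I\uparrow\lambda^{-d/b}$. ∎

**Proof of Theorem 5.2.** Apply Proposition D.2 with $A=I$, $b=\alpha$ and $\Psi(v)=\pm\int v$. It remains to prove that the constants are positive. By (T4), $W(B_1^c)>0$, so $\lambda_+>0$.

For the other sign, add one obstacle $z\in B_1$ and evaluate at $x\in B_1\setminus\{z\}$. The Green function becomes $G(x,\cdot)-G(x,z)G(z,\cdot)/G(z,z)$. By (T4), its integral is negative if and only if
$$
\frac{(1-|z|^2)^s\,G(x,z)}{(1-|x|^2)^s\,G(z,z)}>1.\tag{13}
$$
Let $e$ be a unit vector and $z=ae$, with $0<a<1$. The formula in (T4) gives
$$
G(z,z)=\frac c\nu(1-a^2)^{2\nu},\qquad G(x,z)\sim\frac cs\,\frac{(1-|x|^2)^s(1-a^2)^s}{(1-a)^d}\quad\text{as }x\to e .
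$$
Since $2s-2\nu=d$, the left-hand side of (13) tends to $(\nu/s)(1+a)^d$. If $\nu>1/2$, then $(2^d-1)\nu>d/2$, that is, $2^d\nu>s$. Thus (13) holds for $a$ close to $1$ and $x$ close to $e$. Translating $x$ to the origin gives a cavity set with $W(F)<0$. ∎

## E Remaining Proofs

### E.1 Proof of Theorem 5.3

After multiplying $f$ by a constant, its spectral density is $(1+|A_0\xi|^2)^{-(s+b)}$ for some positive diagonal matrix $A_0$, with $0<b<\alpha$. Define
$$
M_\kappa(\xi)=\frac{(\kappa^2+|A\xi|^2)^s}{(\kappa^2+|A_0\xi|^2)^{(s+b)/2}}\asymp(\kappa+|\xi|)^{s-b},
$$
$$
\Psi(v)=(2\pi)^{-d/2}\|M_0\hat v\|_{L^2},\qquad T=\Psi(u_\Pi).
$$
Splitting the integral at $|\xi|=S$ gives
$$
\Psi(v)^2\le CS^{2(\alpha-b)}\|v\|_{L^1}^2+CS^{-2b}\|v\|_0^2 .
$$
Optimizing over $S$ shows that the seminorm $\Psi$ satisfies (11). The scaling assumption of Proposition D.2 follows from (2).

*Convergence.* We use the notation and the coupling of Appendix C.2. Given the design, $R_n(x)$ is the integral of $f$ against the finitely supported measure $L_1k_n(x,\cdot)/\sigma_n(x)$. The pair $(R_n(x),R_n(x'))$ is therefore centered Gaussian. After rescaling,
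$$
\ell_n^{-2b}\operatorname{Cov}\big(R_n(x),R_n(x')\mid\mathcal X_n\big)=(2\pi)^{-d}\int\varphi_{n,x}\,\overline{\varphi_{n,x'}}\;e^{-i\xi\cdot(x-x')/\ell_n}\,d\xi,
$$
where $\varphi_{n,x}=M_{\ell_n}\hat u_{n,x}$. The same formula with $x'=x$ gives the variance.

We claim that $\varphi_{n,x}\to M_0\hat u_{\Pi_x}$ in $L^2$. There are three contributions.

- By (6), the far part contributes at most $C\ell_n^{-b}\|u_{n,x}^{\rm far}\|_{\ell_n}=O(\ell_n^{\alpha-b})$.
- By (10), the Fourier transform of the near part converges uniformly. On $\{|\xi|\le S\}$, dominated convergence applies because $s-b>-d/2$.
- On $\{|\xi|>S\}$, the near part and the limit each contribute $O(S^{-b})$, because their energies are bounded.

This proves the claim. The rescaled variances converge to $\Psi(u_{\Pi_x})^2$ and $\Psi(u_{\Pi_{x'}})^2$. The rescaled covariance tends to zero by the Riemann–Lebesgue lemma. Hence $\ell_n^{-b}(R_n(x),R_n(x'))$ converges in law to a pair of independent variables, distributed as $q(x)^{-b/d}T\mathcal N$ and $q(x')^{-b/d}T\mathcal N$. The second moment argument of Appendix C.2 gives the stated convergence.

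*Tails.* Since $\Psi(u_F)>0$ for every cavity set, Proposition D.2 gives $\log\mathsf P(T>z)\sim-(z/\lambda_T)^{d/b}$, with $0<\lambda_T<\infty$. Let $1/\beta=1/2+b/d$. For $a>0$, the event $\{T\mathcal N>z\}$ contains
$$
\{T>az^{\beta b/d}\}\cap\{\mathcal N>a^{-1}z^{\beta/2}\}.
$$
Conversely, take $0<a_0<\dots<a_k$. Then $\{T\mathcal N>z\}$ is covered by $\{\mathcal N>z^{\beta/2}/a_0\}$, by $\{T>a_kz^{\beta b/d}\}$, and by the events
$$
\{T>a_iz^{\beta b/d}\}\cap\{\mathcal N>z^{\beta/2}/a_{i+1}\},\qquad0\le i<k .
$$
Refining and extending the grid gives
$$
\lim_{z\to\infty}z^{-\beta}\log\mathsf P(T\mathcal N>z)=-\min_{a>0}\Big\{(a/\lambda_T)^{d/b}+\frac1{2a^2}\Big\}\in(-\infty,0).
$$
The lower tail is the same by symmetry. ∎

### E.2 Proof of Corollary 6.1

**(a)** Let $\gamma_+$ and $\gamma_-$ be the essential suprema under $\mu_t$ of the positive and negative parts of $\gamma$. For $z>0$,
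$$
\mathsf P(Y>z)\le\mathsf P(\gamma_+W>z)+\mathsf P(-\gamma_-W>z).
$$
For a lower bound, restrict $X$ to a set of positive measure on which $\gamma$ is close to $\gamma_+$ or to $-\gamma_-$. By Theorem 5.2, the upper tail of $Y$ has scale $\max(\gamma_+\lambda_+,\gamma_-\lambda_-)$. Similarly, the lower tail has scale $\max(\gamma_+\lambda_-,\gamma_-\lambda_+)$. Both claims follow.

**(c)** Apply Theorem 5.1 with the reference measure $\mu_t$. It shows that $R_n(X)/\lambda_n\to0$ in probability, uniformly over $\mathcal P$. For $\lambda\ge\lambda_n$,
$$
U_t\ge\Theta_\beta\big(R_n(X)/\lambda\big)\ge\Theta_\beta\big(-|R_n(X)|/\lambda_n\big).
$$
The right-hand side tends to $1/2$, uniformly over $\beta\in\mathcal B$. The conditional CDF of $U_t$ thus tends to $0$ at every point below $1/2$, which proves (c).

**(b)** Suppose that no such $c$ exists. By Theorem 5.1 and compactness, we can select a sequence of sample sizes, realized designs and parameters along which

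- $J_n(\vartheta_n,\beta_n,\lambda_n)\to0$;
- $\vartheta_n\to\vartheta$, $\ \beta_n\to\beta\in\mathcal B$, and $n^{\alpha/d}\lambda_n\to\bar\lambda\in[0,\infty]$;
- the law of $n^{\alpha/d}R_n(X)$ under $\mu_t$ converges to that of $Y$, for the parameter $\vartheta$.

The argument for (c) excludes $\bar\lambda=\infty$. Since $\sigma_n$ is bounded, we then have $\lambda_n\sigma_n(X)\to0$ and $f_n(X)\to f(X)$ in $\mu_t$-probability. As $f(X)<t$ almost surely, the denominator of $U_t$ tends to $1$.

It follows that $\Theta_{\beta_n}(R_n(X)/\lambda_n)$ converges in law to the uniform distribution. Hence $Y$ is distributed as $\bar\lambda$ times a variable with CDF $\Theta_\beta$. If $\bar\lambda=0$, then $Y=0$ almost surely. Otherwise $\log\mathsf P(|Y|>z)\sim-(z/\bar\lambda)^\beta$, with $\beta\ne\beta_*$. Both cases contradict (a). ∎
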